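\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]

\newcommand{\dom}{\mathsf{dom}}
\newcommand{\price}{\mathsf{price}}
\newcommand{\asc}{\ensuremath{\mathsf{ASC}}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GRD}{\mathit{GRD}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}

\title{A Simple Lower Bound of $e$ on the Greedy Approximation Ratio\\ for Adaptive Submodular Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the greedy policy for adaptive submodular cover can cost $\rho$ times the optimum, for any $\rho<e\approx 2.718$, on instances with goal value $Q=1$. Harris and Nagarajan obtained $\rho=1.15$ by case analysis and reported $\rho=1.3$ from a computer search. Our proof compares the rows of a triangular array with its columns, and does not need the exact cost of any policy. A separate argument shows that the constant $e$ is best possible when $Q=1$.
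\end{abstract}

\section{Introduction}
In adaptive submodular cover, one pays to observe correlated random items, one at a time, until the observations reach a goal value $Q$. For deterministic or independent items, the greedy policy is within a factor $1+\ln Q$ of the optimum, so it is optimal when $Q=1$. Harris and Nagarajan~\cite{HN24} discovered that this fails for correlated items. This note gives a simpler proof of their theorem, which also yields the best possible constant.

\subsection{Problem Definition}
We use the formulation of \cite{ACN,HN24}. Items are denoted by $x$, and $e$ is always Euler's number.

\paragraph{Random items.} Each item $x$ of a finite set $E$ has a random outcome $\Phi_x$ in a finite set $\Omega$. The joint distribution of $\Phi=\langle\Phi_x : x\in E\rangle$ is known. A \emph{partial realization} $\psi$ is a set of item-outcome pairs, one for each item in some set $\dom(\psi)\subseteq E$. It is \emph{full} if $\dom(\psi)=E$. We write $\psi\preccurlyeq\psi'$ when $\psi'$ extends $\psi$, and $\psi\preccurlyeq\Phi$ for the event that $\Phi$ agrees with $\psi$. Only partial realizations of positive probability are considered.

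\paragraph{Utility function.} A function $f$ gives each partial realization a value, with $f(\emptyset)=0$ and maximum value $Q$. The \emph{marginal benefit} of an item $x\notin\dom(\psi)$ is
\[\Delta(x|\psi)=\E\big[f(\psi\cup\{(x,\Phi_x)\})-f(\psi)\,\big|\,\psi\preccurlyeq\Phi\big].\]
The function is required to have the following three properties.

\begin{defn}
The function $f$ is {\bf monotone} if $f(\psi)\le f(\psi')$ whenever $\psi\preccurlyeq\psi'$. It is {\bf coverable} if every full realization has value $Q$. It is {\bf adaptive submodular} if $\Delta(x|\psi)\ge\Delta(x|\psi')$ whenever $\psi\preccurlyeq\psi'$ and $x\notin\dom(\psi')$.
\end{defn}

\paragraph{Min-cost adaptive-submodular cover (\asc).} Selecting item $x$ costs $c_x>0$ and reveals $\Phi_x$. A \emph{policy} chooses each new item as a function of the partial realization $\psi$ seen so far, and stops once $f(\psi)=Q$. We write $\OPT$ for the least expected cost of a policy.

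\subsection{Adaptive Greedy Policy}
While $f(\psi)<Q$, the greedy policy selects an item $x\notin\dom(\psi)$ with the largest \emph{ratio} $\Delta(x|\psi)/c_x$, breaking ties by any fixed rule. We write $\GRD$ for its expected cost.

\subsection{Prior Results on the Greedy Policy}
Let $f$ be integer valued. The guarantee $1+\ln Q$ is due to \cite{W82} for deterministic items and to \cite{HKP21} for independent items. For correlated items it was claimed in \cite{GK11}. After \cite{NS17} found an error in the proof, the claim was weakened to $(1+\ln Q)^2$ in \cite{GK17}. Later, \cite{ACN} proved the guarantee $4(1+\ln Q)$.

The closest work is \cite{HN24}, which refuted the claim of \cite{GK17} by showing that greedy need not be optimal when $Q=1$. That paper analyzes a four-item instance by tabulating the marginal benefits, tracing the greedy steps, and choosing a parameter numerically. This gives $\GRD/\OPT\ge1.15$. It also reports a computer-generated instance with $\GRD/\OPT\ge 1.3$, which it does not list. The bound $1.3$ is also stated in the journal version of \cite{ACN}.

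\subsection{Our Result}
We prove the theorem of \cite{HN24} with any constant below $e$, and in particular with $1.3$.

\begin{theorem}\label{thm:main}
For every $\rho<e$, some \asc instance with integer-valued $f$ and $Q=1$ has $\GRD\ge\rho\cdot\OPT$. The greedy policy meets no ties on this instance.
\end{theorem}

The items are the rows and columns of a triangular array of random bits, and greedy selects the rows. The columns have the same joint distribution as the rows, except that there is one spare column. Selecting the spare column first costs about $1$ and divides all later expected costs by $e$. Section~\ref{sec:hard} contains the whole proof.

From \cite{HN24} we keep the idea of searching for a $1$ among ORs of independent bits, with a costly dummy item as a last resort. That paper also remarks that such instances are adaptive submodular. Playing rows against columns is a classical way to defeat greedy covering algorithms; see also the tight example for greedy sum coloring in \cite{BHK99}. What is new here is the choice of array and the spare-column comparison, which replace the case analysis and the computer search.

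As a complement, Section~\ref{sec:upper} lowers the bound $4$ of \cite{ACN} for $Q=1$ to match Theorem~\ref{thm:main}. This result is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Every \asc instance with integer-valued $f$ and $Q=1$ has $\GRD\le e\cdot\OPT$.
\end{theorem}

\section{Hard Instance for Greedy}\label{sec:hard}
To prove Theorem~\ref{thm:main}, fix an integer $m\ge1$ and a real $\eps>0$.

Take a triangular array with rows $R_1,R_2,\dots$ and columns $C_0,C_1,\dots$. Row $R_j$ has one cell in each of $C_0,\dots,C_j$, and each of these cells has weight $\frac1{j(j+1)}=\frac1j-\frac1{j+1}$:
\[
\begin{array}{c|ccccc}
 & C_0 & C_1 & C_2 & C_3 & \cdots\\ \hline
R_1 & 1/2 & 1/2\\
R_2 & 1/6 & 1/6 & 1/6\\
R_3 & 1/12 & 1/12 & 1/12 & 1/12\\
\vdots & \vdots & \vdots & \vdots & \vdots & \ddots
\end{array}
\]
Let $w(A)$ be the total weight of a set $A$ of cells. Column sums telescope, so for all $k\ge1$ and $i\ge0$,
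\begin{equation}\label{eq:w}
w(R_k)=w(C_k)=\frac1k,\qquad w(C_0)=1,\qquad w\big(C_i\setminus(R_1\cup\dots\cup R_{k-1})\big)\le\frac1k .
\end{equation}
A cell of weight $t$ holds a random bit that is $0$ with probability $e^{-t}$, independently of the other cells. Thus a set $A$ holds only zeros with probability $e^{-w(A)}$.

There are $2m+2$ items: the rows $R_1,\dots,R_m$ at cost $1$ each, the columns $C_0,\dots,C_m$ at cost $1+\eps$ each, and a dummy $d$ at cost $m+1$. The outcome of a row or column is the OR of its bits, and the outcome of $d$ is always $1$. Let $f(\psi)=1$ if $\psi$ contains an outcome $1$, and $f(\psi)=0$ otherwise. Then $f$ is monotone with $Q=1$, and the dummy makes it coverable.

\paragraph{Adaptive submodularity.} If $f(\psi)=1$, all marginal benefits are zero. Otherwise, $\psi$ says exactly that the union $U$ of the observed rows and columns holds only zeros. By independence, $\Delta(d|\psi)=1$ and
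\begin{equation}\label{eq:delta}
\Delta(x|\psi)=1-e^{-w(x\setminus U)}\qquad\text{for each unobserved row or column $x$.}
\end{equation}
Extending $\psi$ can only enlarge $U$ or make $f$ equal to $1$, so no marginal benefit ever increases.

\paragraph{The optimal policy.} Let $L$ be the expected cost of selecting $\langle R_1,\dots,R_m,d\rangle$ in order until a $1$ appears. Compare this with the order $\langle C_0,C_1,\dots,C_m,d\rangle$, which continues past $C_0$ with probability $1/e$. The rows are disjoint, the columns are disjoint, and $w(C_k)=w(R_k)$. So the outcomes of $C_1,\dots,C_m$ are independent of the outcome of $C_0$, and have the same joint distribution as those of $R_1,\dots,R_m$. Hence
\begin{equation}\label{eq:opt}
\OPT\le(1+\eps)\Big(1+\frac Le\Big).
\end{equation}

\paragraph{The greedy policy.} We check that greedy follows the order $\langle R_1,\dots,R_m,d\rangle$, so that $\GRD=L$. Suppose it has selected exactly $R_1,\dots,R_{k-1}$ and seen only zeros. Put $r_k=1-e^{-1/k}$, and note that $\frac1{k+1}<r_k<\frac1k$. By \eqref{eq:w} and \eqref{eq:delta}, each remaining row $R_j$ has ratio $r_j$, and each column has ratio at most $r_k/(1+\eps)$. The dummy has ratio $\frac1{m+1}$. So the unique best item is $R_k$ if $k\le m$, and $d$ if $k=m+1$.

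Greedy reaches $R_k$ with probability $\exp(-\sum_{j<k}1/j)\ge\exp(-1-\ln k)=\frac1{ek}$. Therefore $L\ge\sum_{k=1}^m\frac1{ek}$, which tends to infinity with $m$. By \eqref{eq:opt},
\[
\frac{\OPT}{\GRD}\le(1+\eps)\Big(\frac1L+\frac1e\Big)\longrightarrow\frac1e\qquad\text{as $m\to\infty$ and $\eps\to0$.}
\]
This proves Theorem~\ref{thm:main}.\qed

\paragraph{Other hard instances.} Small parameters already exceed $1.3$. For $m=6$ and $\eps=0.01$ we have $L>2.58$, and \eqref{eq:opt} gives $\GRD/\OPT>1.31$.

If any constant above $1$ will do, three items suffice. Roll one fair die, and let items $a,b,d$ have outcome $1$ when the roll is at most $3,4,6$, respectively. Give them costs $3,4,12$ and keep the same $f$. A zero at $a$ lowers the marginal benefit of $b$ from $2/3$ to $1/3$, and a zero at $b$ lowers that of $a$ to $0$, so $f$ is adaptive submodular. Greedy may break the initial tie in favor of $a$. It then pays $9$ in expectation however it continues, while $\langle b,d\rangle$ pays $8$.

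\section{Matching Upper Bound for Greedy}\label{sec:upper}
This section proves Theorem~\ref{thm:upper}. We account for the greedy cost by prices, as in the analysis of min-sum set cover in \cite{FLT04}.

Call $\psi$ \emph{open} if $f(\psi)=0$. Since $f$ is $\{0,1\}$-valued, $\Delta(x|\psi)$ is then the conditional probability that selecting $x$ reaches the goal. For open $\psi$, let
\[\price(\psi)=\min_{x\notin\dom(\psi)}\frac{c_x}{\Delta(x|\psi)}.\]
By adaptive submodularity, an open extension of $\psi$ has at least the price of $\psi$. Prices are finite, because a maximal open extension is not full and gives each remaining item marginal benefit $1$.

Let $P$ be the price at which greedy makes its last selection. Each greedy selection costs the current price times the conditional probability that it is the last one. Summing over the greedy decision tree gives $\GRD=\E[P]$.

Let $\xi$ and $\xi_x$ ($x\in E$) be exponential variables of mean $1$, independent of each other and of $\Phi$. Fix an optimal policy $\sigma$. Let $T_\psi$ be the sum of $c_x\xi_x$ over the items $x\notin\dom(\psi)$ that $\sigma$ selects under $\Phi$. Then $T_\psi\le T_\emptyset$ and $\E[T_\emptyset]=\OPT$.

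\begin{lemma}\label{lem:dom}
Let $\psi$ be open with $\price(\psi)>u>0$. Conditioned on $\psi\preccurlyeq\Phi$, the variable $T_\psi$ stochastically dominates $u\xi$.
\end{lemma}
\begin{proof}
By downward induction on $|\dom(\psi)|$, assume the lemma for all open proper extensions of $\psi$, if there are any. Condition on $\psi\preccurlyeq\Phi$. By monotonicity, $\sigma$ must select an item outside $\dom(\psi)$, and the first such item $x$ is determined by $\psi$. With $\psi'=\psi\cup\{(x,\Phi_x)\}$, we have $T_\psi=c_x\xi_x+T_{\psi'}$, and the two terms are independent.

If $c_x\ge u$, the first term already dominates $u\xi$. Otherwise, $\psi'$ is open with probability $1-\Delta(x|\psi)\ge1-c_x/u$, and its price then exceeds $u$. By induction, $T_\psi$ dominates $c_x\xi_x+Bu\xi$, where $B$ is an independent Bernoulli variable of mean $1-c_x/u$. This sum has the same distribution as $u\xi$ (a known identity, see \cite{GL80}), because its Laplace transform at $s\ge0$ is
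\[
\frac1{1+c_xs}\left(\frac{c_x}u+\frac{1-c_x/u}{1+us}\right)=\frac1{1+us}.\qedhere
\]
\end{proof}

Fix $u>0$. Partition the event $P>u$ according to the first open $\psi$ of price above $u$ that greedy visits. Each part is an event $\psi\preccurlyeq\Phi$, and Lemma~\ref{lem:dom} gives $\Pr[T_\emptyset>u\mid\psi\preccurlyeq\Phi]\ge\Pr[\xi>1]=1/e$. Hence $\Pr[T_\emptyset>u]\ge\Pr[P>u]/e$. Integrating over $u$ gives $\OPT\ge\GRD/e$, which is Theorem~\ref{thm:upper}.\qed

\end{document}
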